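# Instability of Redundancy Systems with Gated Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raaijmakers, Borst and Boxma showed that the fluid limit of a redundancy-$d$ system with $N$ processor-sharing (PS) servers is stable if $d\lambda\mathbb E[X_{\min}]<N$, where $\lambda$ is the arrival rate and $X_{\min}$ is the smallest of the $d$ replica sizes. We show that this condition does not extend to gated PS, not even up to a constant factor, although a large batch with synchronized gates consumes the same capacity per job as under PS. Let $d\ge2$ and $N\ge 2d-1$, and let $X$ be the size of one replica. For i.i.d. replicas with a power tail of index in $(1/d,1)$, gated PS is transient at every arrival rate, whereas PS and FCFS are stable at small rates. For $d=2$ i.i.d. replicas, gated PS is stable at some arrival rate if and only if $\mathbb E[X]<\infty$. For finite means, we prove that $2d\lambda\sqrt{\mathbb E[X]\mathbb E[X_{\min}]}<1$ is sufficient for i.i.d. replicas, and that $d\lambda\mathbb E[X]<1$ is sufficient under arbitrary dependence. Among conditions based on these two means, both are best possible up to a factor depending only on $N$ and $d$, as the ratio of the means grows.

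*Keywords:* Parallel-server system, redundancy, stability, gated processor sharing, heavy tails

## 1. Introduction

In a redundancy-$d$ system, every job is sent to $d$ out of $N$ servers and leaves when one of its replicas is completed. The aim is protection against stragglers: a replica that turns out to be very large is cancelled once a smaller one finishes. How much capacity this saves depends on the service discipline. Two notions of load play a role,
$$\rho=\frac{\lambda\mathbb E[X]}{N},\qquad \tilde\rho=\frac{d\lambda\mathbb E[X_{\min}]}{N}.$$
For highly variable sizes, $\tilde\rho$ can be small while $\rho$ is large or infinite.

*Gardner et al.* [7] obtained the stability condition $\rho<1$ for FCFS with i.i.d. exponential replicas. *Anton et al.* [1] obtained the same condition for PS and random order of service. They also showed that priorities based on the servers sampled by a job can cause instability. Further results are surveyed in [2].

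*Raaijmakers et al.* [11] treated general, possibly dependent, sizes under PS; see also [12]. They found that the fluid limit is stable if $\tilde\rho<1$ and unstable if $\tilde\rho>1$. Their argument has two parts. By symmetry, the replicas of a job are served equally fast when all servers start in the same state, so a job consumes $dX_{\min}$ units of capacity. By monotonicity, every other initial state lies between two symmetric ones. For FCFS, $\lambda\mathbb E[X_{\min}]<1$ is sufficient [10], and the simulations reported in [11] suggest that the PS condition is a reasonable approximation.

It is therefore natural to ask whether $\mathbb E[X_{\min}]$ governs stability whenever the symmetry argument applies. We test this on *gated PS*, which serves batches in FCFS order and uses PS within each batch. For a single server, this discipline was analyzed by *Rege and Sengupta* [13] and *Avi-Itzhak and Halfin* [3], and its critical fluid limit was derived by *Gromoll and Kochalski* [8]. We know of no earlier analysis with redundancy.

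The symmetry argument does apply to gated PS, and again points to $\tilde\rho<1$. We prove that this prediction can be wrong by an arbitrarily large factor, and that the stability region can even be empty. The reason is that the gates can open in rotation instead of together. Each server is then stuck on stragglers whose other replicas are held up at its neighbors. Table 1 summarizes the results.

| | General dependence, $\mathbb E[X]<\infty$ | i.i.d., $\mathbb E[X]<\infty$ | i.i.d., $\mathbb E[X_{\min}]<\infty=\mathbb E[X]$ |
|---|---|---|---|
| FCFS ([10], Remark 1) | $\tilde\rho<d/N$ | $\tilde\rho<d/N$ | $\tilde\rho<d/N$ |
| PS, fluid limit [11] | $\tilde\rho<1$ | $\tilde\rho<1$ | $\tilde\rho<1$ |
| Gated PS | $\rho<1/(dN)$ | $\rho\tilde\rho<1/(4dN^2)$ | never stable if $d=2$, or for power tails of index below 1 |

*Table 1: Sufficient stability conditions for $d\ge2$ and $N\ge2d-1$. The first two entries for gated PS are worst-case optimal up to constants (Theorems 1 and 2). The third is Theorems 3 and 4.*

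Proving instability by exhibiting growing cycles goes back to Kumar and Seidman [9], Rybko and Stolyar [14] and Bramson [4, 5]; see [6] for an overview. Those examples route jobs through several stations. Here a job makes a single visit, and all servers and all jobs are statistically identical.

Section 2 describes the model. Section 3 derives the sufficient conditions, constructs the rotation, and uses it to prove the instability results. Section 4 concludes. Two proofs are deferred to the appendix.

## 2. Model description

There are $N$ servers of unit speed, and jobs arrive according to a Poisson process of rate $\lambda>0$. Each job samples $d\ge2$ distinct servers in uniformly random order, so each of the $M=\binom Nd$ server sets receives jobs at rate $\lambda/M$. The replica sizes $(X_1,\dots,X_d)$ are positive, finite and i.i.d. across jobs. Because the order is random, we may take them to be exchangeable. We write $X$ for a generic size, $\bar F(x)=\mathbb P(X>x)$, and $X^{(h)}$ for the size of a job's replica at server $h$. When a replica is completed, the other replicas of that job are removed.

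Each server has a *batch*, whose replicas share the server equally, and a waiting room behind a gate. When the batch empties, through completions or cancellations, the gate opens and all waiting replicas form the next batch. A replica that finds an idle server forms a batch by itself. All replicas in a batch have the same attained service, which we call the *level* of the batch or of its server.

Let $B$ be the length of a busy period, from an arrival in the empty system until the whole system is empty again. The system is *stable* if $\mathbb E[B]<\infty$, and *unstable* otherwise. It is *transient* if $\mathbb P(B=\infty)>0$, in which case it almost surely empties only finitely often.

**Property 1.** *If a job belongs to the oldest of the current batches, then each of its replicas belongs to the current batch of its server.*

Indeed, the job was already present when each of those batches was formed.

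**Remark 1.** Both PS and FCFS are stable if $\lambda\mathbb E[X_{\min}]<1$. Mark one smallest replica of each job. Under PS with $n$ jobs present, every marked replica is served at rate at least $1/n$. Under FCFS, the marked replica of the oldest job is served at rate 1. In both cases $B$ is bounded by the busy period of an $M/G/1$ queue with job size $X_{\min}$. For FCFS with i.i.d. replicas this is [10, Proposition 1].

## 3. Stability analysis

Section 3.1 shows what the symmetry argument predicts, and Section 3.2 gives the sufficient conditions. Section 3.3 contains the sample-path lemmas on rotating gates. These are applied to finite and infinite means in Sections 3.4 and 3.5.

### 3.1. Synchronized gates

The next result is the analogue of [11, Property 1]. Its proof uses the minimum and maximum queue lengths in the same way as the bounding systems in that paper.

**Proposition 1.** *Let $\mathbb E[X_{\min}]<\infty$, and let $n$ independent new jobs be admitted at all their servers at time 0. As $n\to\infty$, almost surely each of the $N$ batches empties at time $(1+o(1))\,nd\,\mathbb E[X_{\min}]/N$.*

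*Proof.* Let $Q_j(y)$ count the initial jobs that have a replica at server $j$ and satisfy $X_{\min}>y$.

Until the first batch empties, every job with $X_{\min}$ above the highest level $y$ is present. This level therefore grows at rate at most $1/\min_jQ_j(y)$, and no batch empties before time $\int_0^\infty\min_jQ_j(y)\,\mathrm dy$.

Conversely, every remaining initial job has $X_{\min}$ above the lowest level $y$ of the remaining initial batches. This level grows at rate at least $1/\max_jQ_j(y)$, so all of them have emptied by time $\int_0^\infty\max_jQ_j(y)\,\mathrm dy$.

By the strong law and Scheffé's lemma, $Q_j(\cdot)/n\to(d/N)\mathbb P(X_{\min}>\cdot)$ in $L^1(0,\infty)$, almost surely. ∎

Thus about $\tilde\rho n$ jobs arrive while a synchronized batch of $n$ jobs is served. For $d=N$ the gates are always synchronized, and $\tilde\rho<1$ is the exact stability condition.

### 3.2. Upperbound system

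For $b\ge0$, assign to each job the quantity
$$Y=\sum_{j=1}^d\Big(X_j\wedge b+X_j\mathbf 1\{X_l>b\text{ for all }l\ne j\}\Big).$$
Its mean is $d\,\Gamma(b)$, where
$$\Gamma(b)=\mathbb E[X\wedge b]+\mathbb E\big[X_1\mathbf 1\{X_2,\dots,X_d>b\}\big].$$
The upperbound system is the $M/G/1$ queue with arrival rate $\lambda$ and job size $Y$.

**Theorem 1.** *Let $2\le d\le N$. Gated PS is stable if $d\lambda\Gamma(b)<1$ for some $b\ge0$. In particular, it is stable if $d\lambda\mathbb E[X]<1$. For i.i.d. replicas it is stable if*
$$2d\lambda\sqrt{\mathbb E[X]\,\mathbb E[X_{\min}]}<1 .$$

*Proof.* Call service *counted* if it goes to a replica with attained service below $b$, or to a replica whose $d-1$ siblings all have size above $b$. A job receives at most $Y$ units of counted service.

In a non-empty system, counted service is provided at rate at least 1. This is clear if some busy server has level below $b$. Otherwise, Property 1 shows that all replicas of all jobs in the oldest batch have size above $b$, so the service of that batch is counted. Hence $B$ is at most the busy period of the upperbound system. This proves the first claim, and $b=0$ gives the second.

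For i.i.d. replicas put $u=\sqrt{\mathbb E[X_{\min}]/\mathbb E[X]}$ and $b=\inf\{x\ge0:\bar F(x)^{d-1}\le u\}$. Then $\bar F(b)^{d-1}\le u$ and
$$\mathbb E[X_{\min}]\ge\int_0^b\bar F(x)^d\,\mathrm dx\ge u\,\mathbb E[X\wedge b].$$
Therefore $\Gamma(b)\le\mathbb E[X_{\min}]/u+u\,\mathbb E[X]=2\sqrt{\mathbb E[X]\mathbb E[X_{\min}]}$. ∎

### 3.3. Rotating gates

From now on $N\ge2d-1$, and server labels are read modulo $N$. We consider a busy period that starts at time 0, and assume that
$$\mathbb P(X_1,\dots,X_d\in[a,2a])>0\quad\text{for some }a>0. \tag{1}$$
This always holds for i.i.d. replicas.

**Example 1.** Take $N=3$ and $d=2$. Suppose that the gates open in the order $3,1,2,3$, and that the last of these openings has just occurred.

- Server 1 holds $\{1,3\}$-jobs that server 3 has only now admitted. The stragglers among them keep server 1 busy until server 3 reaches a sufficient level.
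- Server 3 is slow to reach that level. It has also admitted $\{2,3\}$-jobs that wait behind the gate of server 2, and these cannot be cancelled.
- Server 2 is stuck on $\{1,2\}$-jobs that wait behind the gate of server 1.

When server 1 finally opens, the situation repeats with shifted labels and, for suitable sizes, with more jobs.

The first lemma shows that such a rotation can be started from the empty system.

**Lemma 1.** *Let $t_0\ge12a$, $x_1\ge4t_0$ and $x_{i+1}\ge16x_i$ for $1\le i<N$. There is an event $\mathcal I$ of positive probability, determined by the jobs arriving in $[0,t_0]$, on which the following holds regardless of later arrivals. Every server $i=1,\dots,N$ is busy at time $t_0$, and its batch empties at a time $o_i\in[x_i,4x_i]$. All jobs that arrived by time $t_0$ have left by time $o_N$.*

*Proof.* See Appendix A.1. ∎

We work on $\mathcal I$ and put $o_0=t_0$.

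**Definition 1.** The gates *rotate up to step $k$* if there are times $o_1,\dots,o_k$ with $o_i\ge4o_{i-1}$ such that all servers are busy throughout $[t_0,o_k]$, and the only gate openings in $(t_0,o_k]$ are those of server $i$ at time $o_i$, $i=1,\dots,k$. In that case, $\sigma_k$ denotes the first time after $o_k$ at which a batch empties.

A job arriving in $(o_{i-1},o_i]$ meets the gate openings in the order $i,i+1,\dots,i+N-1$. Put
$$H_i=\{i+N-d+1,\dots,i+N-1\},\qquad D_i=\{i\}\cup H_i .$$
Thus $D_i$ consists of the first server to open and the last $d-1$. We use two sets of jobs:

- $\mathcal L_i$ consists of the jobs that arrive in $(o_{i-1},o_i]$ and have server set $D_i$;
- $\mathcal A_i$ consists of the jobs that arrive in $(t_0,o_i]$ and have a replica at server $i$.

The next two lemmas bound the lifetime of a batch from below and from above.

**Lemma 2.** *Suppose that the gates rotate up to step $k$, and let $\max\{1,k-N+1\}\le i\le k$. Let $t>0$ and $b_h>0$, $h\in H_i$, satisfy*
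$$\sum_{\mathcal L_h}X^{(h)}\wedge b_h>t\quad\text{for all }h\in H_i\text{ with }h\le k, \tag{2}$$
$$\sum_{\mathcal L_i}X^{(i)}\,\mathbf 1\{X^{(h)}\ge b_h\text{ for all }h\in H_i\}>t . \tag{3}$$
*Then the batch formed at time $o_i$ has not emptied by time $t\wedge\sigma_k$.*

*Proof.* Up to time $\sigma_k$, the jobs in $\mathcal L_i$ receive no service at the servers $h\in H_i$ with $h>k$.

Now let $h\in H_i$ with $h\le k$. Then $h\ge k-d+2$, so $\min H_h\ge k+N-2d+3>k$. Hence, up to time $\sigma_k$, the jobs in $\mathcal L_h$ are served only at server $h$. To reach level $b_h$, that server must do at least the work in (2). It has therefore not reached this level by time $t\wedge\sigma_k$.

It follows that no job counted in (3) is completed at a server in $H_i$ by time $t\wedge\sigma_k$. By (3), server $i$ cannot have completed all these jobs itself. ∎

**Lemma 3.** *Suppose that the gates rotate up to step $k\ge N$, and put $m=k-N+1$. For any $b_{m+1},\dots,b_k\ge0$,*
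$$\sigma_k\le o_k+\max_{m<h\le k}\sum_{\mathcal A_h}X^{(h)}\wedge b_h+\sum_{\mathcal A_m}X^{(m)}\,\mathbf 1\{X^{(h)}>b_h\text{ at each other server }h\text{ of the job}\}. \tag{4}$$

*Proof.* By Lemma 1, at time $o_k$ the batch of each server $h=m,\dots,k$ contains only jobs from $\mathcal A_h$. Let $\tau$ be the sum of the first two terms on the right of (4), and suppose that $\sigma_k>\tau$. At time $\tau$, every server $h\in(m,k]$ has level at least $b_h$, since otherwise it would have done less than $\tau-o_k$ work since time $o_k$. Server $m$ has the oldest batch. By Property 1, every job still in that batch is counted in the last sum, which thus bounds the remaining work of the batch. ∎

For $k<N$, Lemma 1 gives $\sigma_k\le4x_{k+1}$ and shows that servers $k+2,\dots,N$ do not open at time $\sigma_k$. Hence, for every $k\ge0$, a rotation up to step $k$ extends to step $k+1$, with $o_{k+1}=\sigma_k$, provided that:

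- **(R1)** none of the batches formed at $o_i$, $\max\{1,k-N+2\}\le i\le k$, empties at time $\sigma_k$;
- **(R2)** $\sigma_k\ge4o_k$ (for $k<N$ this follows from (R1) and Lemma 1);
- **(R3)** some job with a replica at server $k+1$ arrives in $(o_k,\sigma_k]$.

If $k\ge N$ and (R1) holds, then the batch that empties at $\sigma_k$ is the oldest one. Lemma 2 with $i=k-N+1$ then yields $\sigma_k>t$.

### 3.4. Stability conditions for finite mean sizes

We first give a criterion for transience that involves only expectations.

**Lemma 4.** *Let $N\ge2d-1$ and $\mathbb E[X]<\infty$, and assume (1). Gated PS is transient if there are $b,R>0$ and $\gamma\ge64$ such that*
$$\lambda\mathbb E[X\wedge b]>8M,\qquad 1+d\lambda\Gamma(b)<\gamma, \tag{5}$$
$$\lambda\mathbb E[X\wedge R]>2M\gamma^N,\qquad \lambda\mathbb E\big[X_1\mathbf 1\{X_2\ge b;\ X_3,\dots,X_d\ge R\}\big]>2M\gamma^N. \tag{6}$$

*Proof.* Take $t_0=12a$ and $x_{i+1}=16x_i$. By the strong law, if $x_1$ is large enough, then with positive probability the following two statements hold for all $t\ge x_1$.

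First, the sum of $Y$ over the arrivals in $(t_0,t]$ is at most $(\gamma-1)t$. Second, for every $i$, the jobs with server set $D_i$ that arrive in $(t/2,t]$ satisfy
$$\sum X^{(i)}\wedge b>4t,\qquad \sum X^{(i)}\wedge R>\gamma^Nt,$$
$$\sum X^{(i)}\mathbf 1\{X^{(i-1)}\ge b;\ X^{(i-2)},\dots,X^{(i-d+1)}\ge R\}>\gamma^Nt .$$
This event is independent of $\mathcal I$. On the intersection of the two events, we show by induction that the gates rotate forever, with $o_{i+1}\le\gamma o_i$ for $i\ge1$.

Suppose that this holds up to step $k$. For $k=0$ only (R3) needs checking. For $k\ge1$ we have $\sigma_k\le\gamma o_k$, by Lemma 1 if $k<N$, and by Lemma 3 with all $b_h=b$ if $k\ge N$. Moreover, for $\max\{1,k-N+1\}\le j\le k$,
$$(o_j/2,o_j]\subset(o_{j-1},o_j]\qquad\text{and}\qquad\gamma^No_j\ge\gamma o_k .$$

Apply Lemma 2 with $b_{i+N-1}=b$, and with $b_h=R$ for the other $h\in H_i$. If $i\ge k-N+2$, then $i+N-1>k$, so (2) and (3) hold with $t=\gamma o_k$. This gives (R1). If $i=k-N+1$, they hold with $t=4o_k$, which gives (R2). The second statement above, at $t=\sigma_k$, gives (R3). ∎

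We can now show that Theorem 1 has the right order.

**Theorem 2.** *Let $d\ge2$ and $N\ge2d-1$. There are constants $C$ and $v_0$, depending only on $N$ and $d$, such that the following holds for every $v\ge v_0$.*

*(i) There are i.i.d. replica sizes, taking four values and with $\mathbb E[X]/\mathbb E[X_{\min}]=v$, for which gated PS is transient at some arrival rate $\lambda\le C/\sqrt{\mathbb E[X]\mathbb E[X_{\min}]}$.*

*(ii) There are exchangeable replica sizes, taking three values and with $\mathbb E[X]/\mathbb E[X_{\min}]=v$, for which gated PS is transient at some arrival rate $\lambda\le C/\mathbb E[X]$.*

*Proof.* We apply Lemma 4 with $b=1$ and $\gamma=70dM$. In both parts $p>0$ is small, and implied constants depend only on $N$ and $d$.

(i) Put $\beta=\gamma^{-N}$, $R=\beta^{-2}$, $L=\beta^{1-d}p^{-d}$ and $\lambda=9M/p$. Let
$$X=\begin{cases}L&\text{with probability }p^2,\\ R&\text{with probability }\beta p,\\ 1&\text{with probability }p,\\ p^d&\text{otherwise.}\end{cases}$$
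Then $\lambda\mathbb E[X\wedge1]\ge9M$. As $p\downarrow0$ we have $\mathbb E[X]\sim\beta^{1-d}p^{2-d}$, and hence
$$\lambda\Gamma(1)=\lambda\mathbb E[X\wedge1]+\lambda\mathbb E[X](\beta p+p^2)^{d-1}\to9M(1+\beta)+9M<27M .$$
So (5) holds for small $p$. The two left-hand sides in (6) are at least $\lambda\beta pR$ and $\lambda\, p^2L\cdot p\,(\beta p)^{d-2}$, and both of these equal $9M\gamma^N$. Thus the system is transient. Finally,
$$\mathbb E[X_{\min}]\le p^d+(3p)^dR+p^{2d}L=O(p^d),$$
so $\lambda^2\mathbb E[X]\mathbb E[X_{\min}]=O(1)$.

(ii) Put $R=d\gamma^N/p$ and $\lambda=33M$. Let the size vector be a uniformly random permutation of
$$(p,\dots,p),\qquad(p,1,\dots,1),\qquad(1,R,\dots,R),$$
with probabilities $\frac12-p$, $\frac12$ and $p$, respectively. Then (1) holds with $a=p$. Since $\mathbb E[X\wedge1]\ge\frac14$ and $\Gamma(1)\le2$, (5) holds. Both expectations in (6) are at least $pR/d=\gamma^N$, so (6) holds as well. Here $\gamma^N\le\mathbb E[X]\le1+d\gamma^N$ and $\mathbb E[X_{\min}]\le2p$.

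In both parts, $\mathbb E[X]/\mathbb E[X_{\min}]$ is continuous in $p$ and tends to infinity as $p\downarrow0$. It therefore takes every sufficiently large value. ∎

**Remark 2.** Let $\tilde\rho^*(v)$ be the infimum of the loads $\tilde\rho$ at which gated PS is unstable for some size distribution with $\mathbb E[X]/\mathbb E[X_{\min}]=v$. For fixed $d\ge2$ and $N\ge2d-1$, Theorems 1 and 2 show that, as $v\to\infty$,
$$\tilde\rho^*(v)=\Theta(v^{-1/2})\ \text{ for i.i.d. replicas},\qquad\tilde\rho^*(v)=\Theta(v^{-1})\ \text{ for general dependence}.$$
For PS and FCFS, the same quantity is at least $d/N$ by Remark 1.

### 3.5. Stability conditions for infinite mean sizes

Theorem 2 concerns specially chosen distributions. For two replicas, the next result covers every distribution with infinite mean.

**Theorem 3.** *Let $d=2$ and $N\ge3$, with i.i.d. replicas. Gated PS is stable for some $\lambda>0$ if and only if $\mathbb E[X]<\infty$.*

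*Proof.* Sufficiency follows from Theorem 1. Let $\mathbb E[X]=\infty$ and $\lambda>0$. We show that the rotation survives each doubling of time with probability at least $3/4$.

*Step 1: scales.* Put $\mu(x)=\mathbb E[X\wedge x]$, which increases to infinity. Fix $b$ with $\lambda\mu(b)>16M$. Choose $K$ so large that $\nu=\lambda K\,\mathbb P(X\ge b)/M$ satisfies $\nu>1$ and $\nu/(\nu-1)^2\le1/(16N^2)$.

The function $\mu(w)/w$ is continuous and non-increasing, with limits 1 and 0. For $2^j>K$ we can therefore choose $w_j$ with
$$2^j\mu(w_j)=Kw_j .$$
Then $w_j$ increases to infinity, and so does $w_j/2^j=\mu(w_j)/K$. In particular, $w_{j+1}\ge2w_j$.

Set $\Pi_0=1$. For $l=1,\dots,N-1$ in turn, put $\epsilon_l=1/(8N\Pi_{l-1})$, choose $c_l$ with $2\lambda K\bar F(c_l)\le\epsilon_l/(16N)$, and put $\gamma_l=64+4\lambda c_l$ and $\Pi_l=\gamma_l\Pi_{l-1}$.

*Step 2: good blocks.* Block $j$ consists of the jobs that arrive in $(2^j,2^{j+1}]$. Call it *good* if the following two conditions hold.

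- **(G1)** For every ordered pair $(i,h)$ of distinct servers, its jobs with server set $\{i,h\}$ satisfy $\sum X^{(i)}\wedge b>16\cdot2^j$ and $\sum X^{(i)}\mathbf 1\{X^{(h)}\ge b\}>w_j$.
- **(G2)** It contains at most $2\lambda2^j$ jobs, and $\sum\big(X_1\mathbf 1\{X_2>c_l\}+X_2\mathbf 1\{X_1>c_l\}\big)\le\epsilon_lw_j$ for $l=1,\dots,N-1$.

With the summed sizes truncated at $w_j$, the second sum in (G1) is compound Poisson with mean $\nu w_j$ and variance at most $\nu w_j^2$. By Chebyshev's inequality, that requirement fails with probability at most $1/(16N^2)$ per pair.

If the $l$-th sum in (G2) exceeds $\epsilon_lw_j$, then so does its truncated version, whose mean is $2\lambda K\bar F(c_l)w_j$. By Markov's inequality, this has probability at most $1/(16N)$.

The two remaining requirements hold with probability tending to 1 as $j\to\infty$, by the law of large numbers. Hence there is a $j_0$ with $2^{j_0}\ge12a$ such that, for all $j\ge j_0$, block $j$ is good with probability at least $3/4$ and $w_j\ge32\,\Pi_{N-1}2^j$.

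*Step 3: rotation.* Apply Lemma 1 with $t_0=2^{j_0}$ and $x_i=16^it_0$. Suppose that $\mathcal I$ occurs and that blocks $j_0,\dots,J$ are good. We claim that $B>2^J$. It suffices to show that a rotation up to step $k$ with $\sigma_k\le2^J$ extends to step $k+1$.

Write $o_{k+1}=\sigma_k$, and define $j(i)$ by $2^{j(i)+1}\le o_i<2^{j(i)+2}$. Whenever $o_i\ge4o_{i-1}$, block $j(i)$ arrives within $(o_{i-1},o_i]$. So (R3) follows from (R2) and (G1), and we may assume that $k\ge1$.

Let $i=\max\{1,k-N+2\}$ and $w=w_{j(i)}$. For $i\le u\le k$ and every $l$,
$$o_{u+1}\le\gamma_lo_u+\epsilon_lw. \tag{7}$$
For $u<N$ this holds because $o_{u+1}\le64o_u$. For $u\ge N$, use Lemma 3 with all $b_h=c_l$. At most $4\lambda o_u$ jobs arrive in $(t_0,o_u]$, so the middle term in (4) is at most $4\lambda c_lo_u$. The jobs in $\mathcal A_{u-N+1}$ belong to blocks $j<j(i)$, so the last term is at most $\epsilon_l\sum_{j_0\le j<j(i)}w_j\le\epsilon_lw$.

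Iterating (7), with $l=k+1-u$ at step $u$, gives
$$\sigma_k\le\sum_{l=1}^{N-1}\Pi_{l-1}\epsilon_lw+\Pi_{N-1}o_i\le\frac w8+\frac w8=\frac{w_{j(i)}}4. \tag{8}$$

For the batches in (R1), condition (2) is void. By (G1), condition (3) holds for them with $t=w$ and threshold $b$. So (8) and Lemma 2 give (R1).

If $k\ge N$, then (8) at the previous step reads $4o_k\le w_{j(k-N+1)}$. Also $4o_k<16\cdot2^{j(k)}$. By (G1), Lemma 2 applies to the oldest batch with $t=4o_k$ and $b_k=b$. This gives (R2) and proves the claim.

The blocks are independent of each other and of $\mathcal I$. Hence $\mathbb E[B]\ge2^J\,\mathbb P(\mathcal I)\,(3/4)^{J-j_0+1}$ for every $J\ge j_0$, and $\mathbb E[B]=\infty$. ∎

For power tails we obtain transience, for any number of replicas.

**Theorem 4.** *Let $d\ge2$ and $N\ge2d-1$, with i.i.d. replicas. Suppose that $c_1x^{-\alpha}\le\bar F(x)\le c_2x^{-\alpha}$ for all large $x$, where $c_1,c_2>0$ and $0<\alpha<1$. Then gated PS is transient for every $\lambda>0$.*

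*Proof.* See Appendix A.2. ∎

**Example 2.** Take $N=3$, $d=2$ and i.i.d. Pareto sizes with $\bar F(x)=x^{-3/4}$ for $x\ge1$. Then $\mathbb E[X_{\min}]=3$, so the condition $\tilde\rho<1$ reads $\lambda<1/2$. By Remark 1, the stochastic systems with PS and with FCFS are stable for $\lambda<1/3$. Gated PS is transient for every $\lambda>0$.

## 4. Conclusion

The symmetry argument behind the PS stability condition also applies to gated PS, but its conclusion fails there. Symmetry therefore cannot replace the monotonicity used in [11]. For $d\ge2$ and $N\ge2d-1$, the worst-case stability threshold of gated PS is governed by $\sqrt{\mathbb E[X]\mathbb E[X_{\min}]}$ for i.i.d. replicas, and by $\mathbb E[X]$ under general dependence. For i.i.d. replicas with infinite mean, the threshold is zero if $d=2$ or if the tail is a power law of index below 1.

Several questions remain open. We have not treated $d<N<2d-1$, or arbitrary infinite-mean distributions when $d\ge3$. Theorems 1 and 2 determine the worst case over distributions, not the threshold of each individual distribution, and their constants are far apart as functions of $N$. Finally, the event in Lemma 1 has very small probability, and we do not know how long the system typically takes to enter a rotation.

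## Appendix A

### A.1. Proof of Lemma 1

Let $\mathcal K=\{N-d+1,\dots,N\}$, which is disjoint from $\{1,\dots,d-1\}$, and let $n_i=\lceil x_i/a\rceil$. Let $\mathcal I$ be the event that the arrivals in $[0,t_0]$ are exactly the following, with all replica sizes in $[a,2a]$.

1. The job at time 0, and five jobs arriving in $(0,a)$, have server set $\mathcal K$.
2. For each $i\notin\mathcal K$, there are $n_i+1$ arrivals in $(2a,3a)$ with server set $\{i\}\cup(\mathcal K\setminus\{N\})$. The last $n_i$ of them form group $i$.
3. For each $i\in\mathcal K$, there are $n_i$ arrivals in $(5a,6a)$ with server set $\{i,1,\dots,d-1\}$. They form group $i$.

By (1), $\mathbb P(\mathcal I)>0$.

The first job leaves during $[a,2a]$. The next five then form the batch of every server in $\mathcal K$, and these batches empty simultaneously during $[6a,12a]$.

A server $i\notin\mathcal K$ serves its first job alone, completes it during $(3a,5a)$, and then admits group $i$. Every group enters a batch as a whole, so no job of group $i$ is completed before time $an_i\ge x_i>t_0$. In particular, the jobs in item 3 find all their servers busy. When the gates in $\mathcal K$ open, server $i\in\mathcal K$ admits group $i$ and possibly groups $1,\dots,N-d$.

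Thus, at time $t_0$, the batch of every server $i$ consists of group $i$ and possibly groups of lower index. Its work is at most $2a\sum_{j\le i}n_j\le3x_i$. Hence $x_i\le o_i\le t_0+3x_i\le4x_i$, and group $i$ has left by time $o_i\le o_N$. ∎

### A.2. Proof of Theorem 4

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $k$. We use that $\bar F(x)\le Cx^{-\alpha}$ and $\mathbb E[X\wedge x]\le Cx^{1-\alpha}$ for all $x>0$.

*Step 1: time windows.* The function
$$\chi(z)=\alpha(d-\alpha)-\alpha\sum_{l=1}^{d-1}z^{-l}-(1-\alpha)z^{-N}$$
is strictly increasing, with $\chi(1)=-(1-\alpha)^2<0<\chi(\infty)$. Let $\theta>1$ be its root. Fix $\vartheta\in(1,\theta)$ and $\epsilon>0$ with $1+\epsilon<(1-\epsilon)\theta$. For large $n$ and $k\ge1$, put
$$s_k=n^{\theta^k-\epsilon(\theta^k-\vartheta^k)},\qquad S_k=n^{\theta^k+\epsilon(\theta^k-\vartheta^k)},\qquad\Delta_k=n^{\epsilon|\chi(\vartheta)|\vartheta^k/(1-\alpha)} .$$
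Take $t_0=12a$ and $x_i=n^{\theta^i}$. For large $n$, Lemma 1 applies, $[x_i,4x_i]\subset[s_i,S_i]$ for $i\le N$, $s_1\ge4t_0$, and $s_{k+1}\ge4S_k$ for all $k\ge1$.

For a positive sequence $y$ and $k>N$, define
$$\Phi_k(y)=y_{k-N}\,y_k^{-\alpha}\prod_{l=1}^{d-1}(y_{k-l}/y_k)^{\alpha/(1-\alpha)} .$$
Then $\log\Phi_k(y)$ is linear in $\log y$, and it equals $-z^k\chi(z)/(1-\alpha)$ when $\log y_j=z^j$. Since $\chi(\theta)=0>\chi(\vartheta)$,
$$\Phi_k(s)=\Delta_k,\qquad\Phi_k(S)=1/\Delta_k. \tag{9}$$

*Step 2: events for Lemma 2.* Fix $k>N$ and put $i=k-N$. For $h\in H_i$, let $b_h=(As_k/s_h)^{1/(1-\alpha)}$ with $A=4M/(\lambda c_1)$. These thresholds are uniformly large when $n$ is large. We require that:

- **(a)** for each $h\in H_i$, more than $s_k/b_h$ jobs with server set $D_h$ and $X^{(h)}\ge b_h$ arrive in $(s_h/2,s_h]$;
- **(b)** some job with server set $D_i$, $X^{(i)}>s_k$ and $X^{(h)}\ge b_h$ for all $h\in H_i$ arrives in $(s_i/2,s_i]$.

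The count in (a) is Poisson with mean at least $\frac{\lambda c_1}{2M}s_hb_h^{-\alpha}=2s_k/b_h$. This is at least $c\,\Phi_k(s)$, because $s_h\ge s_i$ and the omitted factors of $\Phi_k(s)$ are at most 1. The count in (b) is also Poisson with mean at least $c\,\Phi_k(s)$. By Chebyshev's inequality and (9), (a) or (b) fails with probability at most $C/\Delta_k$.

*Step 3: events for Lemma 3.* With the same $k$ and $i$, put $\delta_k=\Delta_k^{-(1-\alpha)/d}$, and let $b_h'=(\delta_kS_k/S_h)^{1/(1-\alpha)}$ for $i<h<k$. We require that:

- **(c)** for each such $h$, the sum of $X^{(h)}\wedge b'_h$ over the arrivals at server $h$ in $(t_0,S_h]$ is at most $S_k/3$;
- **(d)** the sum of $X^{(i)}$ over the arrivals at server $i$ in $(t_0,S_i]$ that have $X^{(h)}>b_h'$ at each of their other servers $h$ is at most $S_k/3$.

The sum in (c) has mean at most $CS_h(b_h')^{1-\alpha}=C\delta_kS_k$. If (d) fails, then it also fails with $X^{(i)}$ truncated at $S_k$. Since $b'_h$ decreases in $h$, (9) shows that the truncated sum has mean at most
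$$CS_iS_k^{1-\alpha}\prod_{l=1}^{d-1}(b'_{k-l})^{-\alpha}=CS_k\,\Delta_k^{-1+\alpha(d-1)/d}\le C\delta_kS_k .$$
By Markov's inequality, (c) or (d) fails with probability at most $C\delta_k$.

We have $1/\Delta_k\le\delta_k$, and $\sum_{k>N}\delta_k\to0$ as $n\to\infty$. We can therefore fix $n$ such that, with positive probability, (a)–(d) hold for all $k>N$. This event is independent of $\mathcal I$.

*Step 4: rotation.* On the intersection of the two events, suppose that the gates rotate up to step $k\ge0$, with $o_j\in[s_j,S_j]$ for $1\le j\le k$. Then $(s_j/2,s_j]\subset(o_{j-1},o_j]$ for these $j$.

We have $\sigma_k\le S_{k+1}$. For $k<N$ this follows from Lemma 1. For $k\ge N$, Lemma 3 with (c) and (d) gives $\sigma_k\le S_k+\frac23S_{k+1}\le S_{k+1}$.

By (a), (b) and Lemma 2, for $\max\{1,k-N+1\}\le i\le k$ the batch formed at $o_i$ has not emptied by time $s_{i+N}\wedge\sigma_k$. For $i\ge k-N+2$ we have $s_{i+N}>S_{k+1}$, which gives (R1). Taking $i=k-N+1$ if $k\ge N$, and using Lemma 1 otherwise, we find $\sigma_k\ge s_{k+1}\ge4o_k$. This is (R2). The job in (b) with $i=k+1$ gives (R3).

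Thus the gates rotate up to step $k+1$, with $o_{k+1}\in[s_{k+1},S_{k+1}]$. By induction they rotate forever, and $B=\infty$. ∎
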